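# Moderate Deviations for Semidefinite Programming with a High-Dimensional Covariance Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal value of a semidefinite program in which a $p\times p$ covariance matrix is estimated from $N$ observations. Gao and Yiu obtained its moderate deviations for a fixed program and sub-Gaussian data. We allow any $p=o(N)$ and any number of variables. We assume uniform fourth-moment conditions, an asymptotically unique dual solution, and a relative variance bounded away from zero. The upper tail of the value, centered at its mean, then has Gaussian moderate deviations at every moderate scale. The lower tail and an exponential linearization follow under a tail condition. When the bias is negligible, a scalar form of that condition is necessary and sufficient for the two together. Under quadratic dual growth and stronger moment conditions, we prove Cramér-type moderate deviations in the range $o(\min\{N^{1/6},(N/p)^{1/4}\})$. Gaussian examples show that this range and the dimension conditions are sharp.

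**Keywords:** Entropy method, high dimension, minimum trace factor analysis, moderate deviations, semidefinite programming.

## 1 Introduction

Let $\Sigma_0$ be the covariance matrix of a random vector $Y\in\mathbb R^p$. Let $\mathcal A(x)=\sum_{i=1}^n x_iA_i$, where the $A_i$ are symmetric $p\times p$ matrices. Consider the semidefinite program (SDP)

$$\min_{x\in\mathbb R^n}c^Tx\quad\text{subject to }\Sigma_0+\mathcal A(x)\succcurlyeq0. \tag{1.1}$$

Given independent copies $Y_1,\dots,Y_N$ of $Y$ with average $\bar Y$, its sample version is

$$\min_{x\in\mathbb R^n}c^Tx\quad\text{subject to }S+\mathcal A(x)\succcurlyeq0,\qquad S=\frac1{N-1}\sum_{i=1}^N(Y_i-\bar Y)(Y_i-\bar Y)^T. \tag{1.2}$$

Denote the two optimal values by $\vartheta^*$ and $\hat\vartheta_N$.

Shapiro [17] proved a central limit theorem for $\hat\vartheta_N$. Gao and Yiu [8, Theorems 2.1 and 2.3] assumed $Ee^{\epsilon|Y|^2}<\infty$ for some $\epsilon>0$. They proved moderate deviations when the dual solution is unique, and Cramér-type deviations in the range $o(N^{1/6})$ under nondegeneracy and strict complementarity. They later treated general sample average approximations [9] and variational inequalities [10]. These results concern a fixed problem and rest on expanding it in the perturbation, as in the delta method [7]. When $p$ grows, the remainder of this expansion can be much larger than its linear term.

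Several earlier works control such a remainder about its mean. Boucheron and Massart [4] proved concentration of the excess empirical risk for bounded losses. Del Barrio and Loubes [5] obtained central limit theorems for transport costs by applying the Efron–Stein inequality to the remainder. Koltchinskii [11] treated smooth functionals of large Gaussian sample covariances. We take the idea of centering the remainder from these works. Here the value function need not be smooth, the losses are unbounded, and we need exact tail asymptotics.

Let $b_N\to\infty$ with $b_N^2/N\to0$, and let $\sigma^2$ be the variance of the linear term. Our results are as follows.

- Under conditions (A1)–(A3) below and $p=o(N)$, for every $x>0$,
$$\frac1{b_N^2}\log P\left(\sqrt N(\hat\vartheta_N-E\hat\vartheta_N)\ge x\sigma b_N\right)\to-\frac{x^2}2. \tag{1.3}$$
No exponential moment is needed. The lower tail has the same limit under a condition of the type that Ledoux [12] and Eichelsbacher and Löwe [6] found for sums (Theorem 2.1).
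- One may center at $\vartheta^*$ if $p=O(b_N^2)$, or if $p=o(b_N\sqrt N)$ and the dual objective grows quadratically. In these cases, which include fixed problems, we find the exact tail condition for conclusions (2.8), (2.10) and (2.11) of [8] to hold together.
- Under quadratic growth, and with $\sigma$ of order $|\vartheta^*|$, the normal approximation about the mean has relative error $o(1)$ for $x=o(\min\{N^{1/6},(N/p)^{1/4}\})$. Finitely many moments suffice for the upper tail, and sub-exponential marginals suffice for both tails (Theorem 2.2).

The proofs compare leave-one-out increments under exponentially tilted laws. They use no differentiability of the value function and no upper bound on the norm of $S$. We do not treat optimal solutions.

Section 2 contains the theorems and the examples showing sharpness. Section 3 concerns factor analysis. Appendix A recalls duality and verifies our conditions for fixed problems.

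We write $A\bullet B=\operatorname{tr}(A^TB)$, $\|A\|$ for the Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\Phi$ for the standard normal distribution function. Also $\phi(t)=e^t-1-t$. Constants $C$ do not depend on $N$, and estimates are asserted for large $N$.

## 2 Asymptotic behaviors

All of $p,n,c,A_i$ and the law of $Y$ may depend on $N$. Throughout, (1.1) satisfies the Slater condition and has a finite value. By duality (Appendix A),

$$m:=-\vartheta^*=\min_{\Lambda\in\mathcal D}\Lambda\bullet\Sigma_0,\qquad \mathcal D=\{\Lambda\succcurlyeq0:\Lambda\bullet A_i=c_i,\ i\le n\}.$$

Fix a minimizer $\Lambda_0$ and put

$$Z_\Lambda=(Y-EY)^T\Lambda(Y-EY),\qquad Z=Z_{\Lambda_0},\qquad\sigma^2=\operatorname{Var}Z .$$

We always assume $\sigma>0$, and write $Z_i$ for the copy of $Z$ built from $Y_i$. Set

$$\mathcal D_\eta=\{\Lambda\in\mathcal D:\Lambda\bullet\Sigma_0\le(1+\eta)m\},\qquad d(\Lambda)=\min_{B\in\mathbb R^{p\times p},\,BB^T=\Lambda}\|\Sigma_0^{1/2}(B-\Lambda_0^{1/2})\|.$$

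In the following conditions, $\kappa\ge1$ does not depend on $N$.

**(A1)** $E(v^T(Y-EY))^4\le\kappa(v^T\Sigma_0v)^2$ for all $v$.

**(A2)** $\inf_N\sigma/m>0$, and the variables $(Z/m)^2$ are uniformly integrable.

**(A3)** $\lim_{\eta\downarrow0}\limsup_N\sup_{\Lambda\in\mathcal D_\eta}d(\Lambda)^2/m=0$.

**(A4)** In probability,
$$\sup_{\Lambda\in\mathcal D}\frac{(\Lambda\bullet(\Sigma_0-S))_++(\bar Y-EY)^T\Lambda(\bar Y-EY)}{\Lambda\bullet\Sigma_0}\to0.$$

Condition (A4) follows from (A1) when $p=o(N)$; see Lemma 2.3. We sometimes strengthen (A3) to quadratic growth.

**(Q)** $d(\Lambda)^2\le\kappa(\Lambda\bullet\Sigma_0-m)$ for all $\Lambda\in\mathcal D$.

For a fixed problem, (A1)–(A4) hold if $E|Y|^4<\infty$ and the dual solution is unique. Strict complementarity then gives (Q); see Proposition A.1. Our tail condition on a set $\mathcal C\subset\mathcal D$ is the following.

**(T)** There are $K_N\to\infty$ such that, for large $N$,
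$$P\left(Z_\Lambda>sm\sqrt N/b_N\right)\le\frac{b_N^2}N e^{-K_Ns}\qquad(\Lambda\in\mathcal C,\ 1\le s\le b_N^2).$$

In the lemmas and proofs we translate $Y$ and rescale $c$ so that $EY=0$ and $m=1$.

Call $f(y)=|B^Ty-a|^2$ a *loss* if $B\in\mathbb R^{p\times p}$, $BB^T=\Lambda\in\mathcal D$ and $a\in\mathbb R^p$. Then

$$e(f):=Ef(Y)-1=\Lambda\bullet\Sigma_0-1+|a|^2\ge0,\qquad \sum_if(Y_i)=(N-1)\Lambda\bullet S+N|B^T\bar Y-a|^2. \tag{2.1}$$

Let $\mathcal F$ be the set of losses with $e(f)\le1$. Its parameter set is compact, so minimizers over $\mathcal F$ exist and can be chosen measurably. Put

$$L=\sum_iZ_i,\qquad G=\min_{f\in\mathcal F}\sum_if(Y_i),\qquad G^\circ=-(N-1)\hat\vartheta_N.$$

Whiten $Y$ on the range of $\Sigma_0$ to obtain $X'$, and let $X=(X',1)$, so that $EXX^T=I$. A loss is unchanged when $(B,a)$ is replaced by $(BO,O^Ta)$ with $O$ orthogonal. We may therefore take $B$ to attain $d(\Lambda)$, and write

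$$Z=|W_0^TX|^2,\qquad f(Y)=|(W_0+\Delta_f)^TX|^2,\qquad\|W_0\|=1,\qquad\|\Delta_f\|^2=d(\Lambda)^2+|a|^2.$$

By (A1) and Minkowski's inequality, $\||W^TX|\|_4\le C\|W\|$ for every matrix $W$. Hence

$$\|f(Y)\|_2\le C(1+e(f))\ \text{ for all losses},\qquad\|f(Y)-Z\|_2\le C\|\Delta_f\|\le C'\ \text{ on }\mathcal F. \tag{2.2}$$

### 2.1 Moderate deviations

We first state three known results.

**Lemma 2.1.** *(1) (Oliveira [13, Theorem 3.1]). Let $X_i\in\mathbb R^k$ be i.i.d., with $EX_1X_1^T=I$ and $\|v^TX_1\|_4^2\le\kappa'|v|^2$ for all $v$. For $t>0$, with probability at least $1-2e^{-t}$,*
$$\lambda_{\min}\Big(N^{-1}\sum_iX_iX_i^T\Big)\ge1-7\kappa'\sqrt{(k+2t)/N}.$$

*(2) ([3, Theorem 6.6]). Let $R$ be a function of independent variables, and let $R^{(i)}$ not depend on the $i$th one. Whenever the terms are finite,*
$$\lambda ERe^{\lambda R}-Ee^{\lambda R}\log Ee^{\lambda R}\le\sum_iE\big[e^{\lambda R}\phi(-\lambda(R-R^{(i)}))\big].$$

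*(3) (Plachky and Steinebach [15]). If $b_N^{-2}\log Ee^{yb_NV_N}\to y^2/2$ for all $y>0$, then $b_N^{-2}\log P(V_N\ge xb_N)\to-x^2/2$ for all $x>0$.*

The next lemma truncates a whole family of functions using only the tails of its individual members.

**Lemma 2.2.** *Let $\mathcal G$ be a family of nonnegative functions, continuously parametrized by a subset of a Euclidean space, with $Eg(Y)^2\le C_0$ for all $g\in\mathcal G$. Put $H=\inf_g\sum_ig(Y_i)$ and $H_T=\inf_g\sum_i(g(Y_i)\wedge T)$. Then, for $t,T>0$,*

$$P(H\le EH-t)\le e^{-t^2/(2C_0N)},\qquad P(H\ne H_T)\le N\sup_gP(g(Y)>T),$$
$$0\le E(H-H_T)\le N\sup_gE(g(Y)-T)_+\le C_0N/T.$$

*Proof.* Let $H^{(i)}$ be the infimum with the $i$th term deleted. Given the other observations and $\eta>0$, there is a fixed $g$ such that

$$0\le H-H^{(i)}\le g(Y_i)+\eta. \tag{2.3}$$

Thus $\xi_i=E[H-H^{(i)}\mid Y_1,\dots,Y_i]$ is nonnegative, and its second moment given $Y_1,\dots,Y_{i-1}$ is at most $C_0$. The Doob martingale differences of $H$ are the conditionally centered $\xi_i$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we get $Ee^{-s(H-EH)}\le e^{C_0Ns^2/2}$ for $s>0$. This proves the first bound.

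Now truncate the terms one at a time. If $H$ denotes the current infimum, truncating the $i$th term replaces it by $\min\{H,H^{(i)}+T\}$. The decrease is $(H-H^{(i)}-T)_+$. Inequality (2.3) holds at every stage. Let $\eta\downarrow0$ and sum over $i$. □

**Lemma 2.3.** *Assume (A1). Then $p=o(N)$ implies (A4), and (A4) implies the following.*

*(1) $P(G^\circ\wedge1.8N\ne G\wedge1.8N)\le e^{-N/C}$ and $E|G^\circ-G|\le C$.*

*(2) If $T\to\infty$ and $\eta>0$, then with probability at least $1-e^{-N/C_\eta}$,*
$$\sum_{i\ge2}(f(Y_i)\wedge T)\ge(1-\eta)N(1+e(f))\quad\text{for all }f\in\mathcal F.$$

*(3) If $p=o(N)$, then $E(L-G)$ is $o(\sqrt{Np})$ under (A3), and $O(p)$ under (Q).*

*Proof.* Put $\hat\Sigma=N^{-1}\sum_iX_iX_i^T$ and $\ell=(1-\lambda_{\min}(\hat\Sigma))_+$. Lemma 2.1(1) gives $E\ell^2\le Cp/N$. By (2.1) with $a=B^T\bar Y$, we have $\Lambda\bullet S\ge(1-\ell)\Lambda\bullet\Sigma_0$. Also $\bar Y^T\Lambda\bar Y\le|\bar X'|^2\Lambda\bullet\Sigma_0$ and $E|\bar X'|^2\le p/N$. Hence $p=o(N)$ implies (A4).

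Apply Lemma 2.2 to the functions $f/(1+e(f))$, where $f$ ranges over all losses. Condition (A4), identity (2.1) and
$$|B^T\bar Y-a|^2\ge(1-\eta)|a|^2-\eta^{-1}\bar Y^T\Lambda\bar Y$$
give $EH\ge(1-o(1))N$. Deleting $Y_1$ and truncating at $T/2$ lower this mean by at most $1+CN/T$. The first bound of Lemma 2.2 now gives (2), and also $P(H<0.9N)\le e^{-N/C}$.

Suppose $H\ge0.9N$. Then $\Lambda\bullet S\ge0.9\Lambda\bullet\Sigma_0$ on $\mathcal D$. Apply this to $\Lambda_0+t\Lambda'$, with $\Lambda'$ as in (A.1), and let $t\to\infty$. It follows that (1.2) satisfies the Slater condition. By duality and (2.1), $G^\circ$ is the minimum of $\sum_if(Y_i)$ over all losses. Outside $\mathcal F$ this sum exceeds $1.8N$, which proves the first claim of (1).

Since $x=0$ is feasible, weak duality shows that $G^\circ\in[0,L]$ always, as is true of $G$. Therefore
$$E|G^\circ-G|\le E(L-1.8N)_++E[L;H<0.9N]\le C.$$

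For (3), put $\Xi=(\hat\Sigma-I)W_0$, so that $E\|\Xi\|^2\le E(|X|^2Z)/N\le Cp/N$. Expanding the square gives, for every loss,
$$e(f)+\frac1N\sum_i(Z_i-f(Y_i))\le2\|\Xi\|\|\Delta_f\|+\ell\|\Delta_f\|^2.$$
A minimizer $f$ for $G$ has $(1+e(f))H\le L$, so $e(f)\to0$ in probability. Under (A3), the bounded variable $\|\Delta_f\|$ also tends to zero in probability. Cauchy–Schwarz gives the first estimate.

Under (Q), $\|\Delta_f\|^2\le\kappa e(f)$. Hence, if $\ell\le1/(2\kappa)$, every loss with $\sum_if(Y_i)\le L$ satisfies

$$e(f)+\frac1N\sum_i(Z_i-f(Y_i))\le C\|\Xi\|^2. \tag{2.4}$$

Since $P(\ell>1/(2\kappa))\le e^{-N/C}$, the second estimate follows. □

We now prepare the main estimate. Let $0<h=h_N\to0$ and $T=T_N\to\infty$, where $T=\infty$ is allowed. Put $\tilde f=f\wedge T$ and $\tilde Z_i=Z_i\wedge T$, and define
$$\tilde L=\sum_i\tilde Z_i,\qquad\tilde G=\min_{f\in\mathcal F}\sum_i\tilde f(Y_i),\qquad R=\tilde L-\tilde G\ge0.$$
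Let $\mu=\mu_{\theta,\lambda}$ have density proportional to $e^{\theta\tilde L+\lambda R}$ with respect to $P$. It is exchangeable, and $Q_\theta=\mu_{\theta,0}$ is a product measure. We use two cases, each with a weight function $\omega$.

- **Case I.** $T=\infty$, $-h\le\theta\le0\le\lambda\le-\theta$, and $\omega\equiv1$.
- **Case II.** $T<\infty$, $|\theta|,|\lambda|\le h$, and $\omega(z)=e^{2hz}$. Here we require $\sup_{\mathcal F}\|\tilde f(Y)\omega(\tilde f(Y))\|_2\le C$.

Let $g\in\mathcal F$ be any minimizer of $\sum_{i\ge2}\tilde f(Y_i)$ that is a measurable function of $Y_2,\dots,Y_N$. Put
$$D=\tilde G-\sum_{i\ge2}\tilde g(Y_i),\qquad r=\tilde Z_1-D,\qquad U=\tilde Z_1\vee D,\qquad u=\tilde g(Y_1)-\tilde Z_1.$$
Thus $0\le D\le\tilde g(Y_1)$, and $r=R-R^{(1)}$, where $R^{(i)}$ is computed without $Y_i$.

Let $E_1$ integrate $Y_1$ under its original law, and write $\nu[\cdot]=E_\mu E_1[\cdot]$. With suprema over the allowed $(\theta,\lambda)$, and for $1\le K\le1/h$, define
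$$\alpha=\sup E_\mu[R/N+e(g)],\qquad\beta=\sup\nu[u^2\omega(U)],$$
$$\gamma=K\big(\alpha+h\sqrt\beta+E(Z-T)_+\big)+E[\tilde Z^2\omega(\tilde Z);\tilde Z>K].$$

**Lemma 2.4.** *Assume (A1). In either case the following hold.*

*(1) Under $\mu$, the conditional density $q$ of $Y_i$ given any set of other observations, relative to the law of $Y$, satisfies $\|q(Y)-1\|_2\le Ch$. For events $\Omega$ and variables $V\ge0$,*
$$\mu(\Omega)\le e^{CNh^2}P(\Omega)^{1/2},\qquad E_\mu V\le C\nu[V\omega(U)].$$

*(2) We have $\operatorname{Var}R\le CN(\beta+\gamma)$ and*
$$0\le\log E_{Q_\theta}e^{\lambda(R-E_{Q_\theta}R)}\le CNh^2(\beta+\gamma),\qquad|E_{Q_\theta}R-ER|\le CNh(\sqrt\beta+\gamma).$$

*Proof.* (1) Given all other observations, $Y_1$ has density $q=e^w/E_1e^w$, where
$$w=\theta\tilde Z_1+\lambda r=(\theta+\lambda)\tilde Z_1-\lambda D.$$
We have $|w|\le2hU$, and $w\le0$ in Case I. So in both cases $e^w\le\omega(U)$ and $|e^w-1|\le2hU\omega(U)$. Since $U\le\tilde Z_1\vee\tilde g(Y_1)$ and $g$ does not depend on $Y_1$, we have $E_1U^2\omega(U)^2\le C$. It follows that $E_1e^w=1+O(h)$, $q\le C\omega(U)$ and $E_1(q-1)^2\le Ch^2$.

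Conditioning on fewer observations averages these densities, which preserves the last bound. Multiplying successive conditional densities gives $E(d\mu/dP)^2\le(1+Ch^2)^N$. Cauchy–Schwarz completes (1).

(2) Put $\rho=r+u=\tilde g(Y_1)-D\ge0$. If $f$ attains $\tilde G$, then $R-R^{(i)}\le\tilde Z_i-\tilde f(Y_i)$ for every $i$. Summing and using exchangeability gives $E_\mu r\le E_\mu R/N$. Moreover,
$$E_\mu u=\nu[u]+\nu[(q-1)u]\le E_\mu e(g)+E(Z-T)_++Ch\sqrt\beta.$$
Hence $E_\mu\rho\le\alpha+E(Z-T)_++Ch\sqrt\beta$.

Since $-u\le r\le\tilde Z_1$, we have
$$|r|\le|u|+\rho',\qquad\rho'=(\rho\wedge\tilde Z_1)1_{\{r>0\}}.$$
On $\{r>0\}$ we have $U=\tilde Z_1$. If also $\tilde Z_1\le K$, then $|w|\le2$, so $q\ge1/C$ and $\omega(U)\le C$. Splitting at $\tilde Z_1=K$ therefore gives $\nu[\rho'(1+\tilde Z_1)\omega(U)]\le C\gamma$. Consequently

$$\nu[r^2\omega(U)]\le C(\beta+\gamma),\qquad\nu[|r|(1+\tilde Z_1)\omega(U)]\le C(\sqrt\beta+\gamma). \tag{2.5}$$

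At $\theta=\lambda=0$, the Efron–Stein inequality $\operatorname{Var}R\le NEr^2$ gives the variance bound.

Put $F(\lambda)=\log E_{Q_\theta}e^{\lambda R}$. We have
$$e^w\phi(-\lambda r)\le\tfrac12\lambda^2r^2\max\{e^w,e^{\theta\tilde Z_1}\}\le\tfrac12\lambda^2r^2\omega(U).$$
Lemma 2.1(2), applied under $Q_\theta$, thus yields
$$\lambda F'(\lambda)-F(\lambda)\le NE_\mu\phi(-\lambda r)\le CN\lambda^2(\beta+\gamma).$$
Integrating $(F(\lambda)/\lambda)'$ from zero gives $F(\lambda)-\lambda F'(0)\le CN\lambda^2(\beta+\gamma)$. The lower bound is Jensen's inequality.

Finally, $R^{(1)}$ is independent of $Y_1$ under $Q_\theta$. So $\frac d{d\theta}E_{Q_\theta}R=N\operatorname{Cov}_{Q_\theta}(\tilde Z_1,r)$. Apply (2.5) and integrate. □

**Theorem 2.1.** *Assume (A1)–(A3). Suppose that $p=o(N)$, or more generally that (A4) holds. Let $b_N\to\infty$ and $b_N^2/N\to0$.*

*(1) The upper-tail limit (1.3) holds for every $x>0$.*

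*(2) If (T) holds on $\mathcal D_1$, then for all $x,\eta>0$,*

$$\frac1{b_N^2}\log P\left(\sqrt N(\hat\vartheta_N-E\hat\vartheta_N)\le-x\sigma b_N\right)\to-\frac{x^2}2, \tag{2.6}$$

$$\frac1{b_N^2}\log P\left(\sqrt N\Big|\hat\vartheta_N-E\hat\vartheta_N+\frac1N\sum_i(Z_i-m)\Big|\ge\eta\sigma b_N\right)\to-\infty. \tag{2.7}$$

*(3) Suppose $E\hat\vartheta_N-\vartheta^*=o(mb_N/\sqrt N)$. This holds if $p=O(b_N^2)$, and also if (Q) holds and $p=o(b_N\sqrt N)$. Then $\vartheta^*$ may replace $E\hat\vartheta_N$ throughout. Moreover, (2.6) and (2.7) hold together, for all $x,\eta>0$, if and only if (T) holds on $\{\Lambda_0\}$.*

*Proof.* Put $\varepsilon_N=b_N/\sqrt N$ and $h=t\varepsilon_N$, where $t>0$ is arbitrary and fixed. We work in Case I, or in Case II with a level $T$ such that, for some constant $M$,

$$\sup_{f\in\mathcal F}E[\tilde f(Y)^2\omega(\tilde f(Y))^2;h\tilde f(Y)>M]\to0. \tag{2.8}$$

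Let $\Omega$ be the event in Lemma 2.3(2). Since $\tilde G\ge\sum_{i\ge2}\tilde g(Y_i)$ and $e(g)\le1$,
$$R/N+e(g)\le\tilde L/N-1+2\eta+2\cdot1_{\Omega^c}.$$
Lemma 2.4(1) gives $\mu(\Omega^c)\to0$ and $E_\mu\tilde Z_1\le1+Ch$, uniformly in the parameters. Hence $\alpha\to0$.

By (A3) and (2.2), $\sup\nu[u^2]\to0$. It follows that $\beta\to0$. In Case II, this uses (2.8) on the event $h(\tilde Z_1\vee\tilde g(Y_1))>M$. By (A2) and (2.8), $\limsup_N\gamma\to0$ as $K\to\infty$. Lemma 2.4(2) now gives

$$\log E_{Q_\theta}e^{\lambda(R-ER)}=o(b_N^2). \tag{2.9}$$

The same uniform integrability gives $\operatorname{Var}_{Q_\theta}\tilde Z_1=\sigma^2+o(1)$, uniformly in $\theta$. Integrating twice,

$$\log Ee^{\theta(\tilde L-E\tilde L)}=N\theta^2\sigma^2/2+o(b_N^2). \tag{2.10}$$

(1) Use Case I with $\lambda=-\theta=y\varepsilon_N/\sigma$, which is allowed for $t$ large. Adding (2.9) and (2.10) gives
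$$\log Ee^{\theta(G-EG)}=b_N^2(y^2/2+o(1)).$$
Lemma 2.1(3) and Lemma 2.3(1) prove (1.3).

(2) Call $V_N$ *negligible* if $b_N^{-2}\log P(|V_N|\ge\eta b_N\sqrt N)\to-\infty$ for every $\eta>0$. It suffices to show that $L-G-E(L-G)$ is negligible and that

$$b_N^{-2}\log P(L-N\ge x\sigma b_N\sqrt N)\to-x^2/2\qquad(x>0). \tag{2.11}$$

Indeed, (2.11) implies $b_N^{-2}\log P(L\ge1.8N)\to-\infty$. Lemma 2.3(1) then gives (2.7), and (2.6) follows from (2.7) and (2.11).

Take $T=3b_N\sqrt N$. Each $f\in\mathcal F$ satisfies $f(Y)\le2Z_\Lambda+2$ for some $\Lambda\in\mathcal D_1$. So (T) gives
$$P(\varepsilon_Nf(Y)>3s)\le\varepsilon_N^2e^{-K_Ns}\qquad(1\le s\le b_N^2).$$
With $M=3t$, the left side of (2.8) is at most
$$\sum_{j\ge1}9(j+1)^2e^{12t(j+1)-K_Nj}\to0.$$
By Lemma 2.2, truncation changes $G$ or $L$ with probability at most $2b_N^2e^{-K_Nb_N^2}$, and changes their means by $o(\sqrt N)$. Thus (2.10) gives (2.11). For negligibility, use (2.9) with $\theta=0$ and $\lambda=\pm t\varepsilon_N$, apply Markov's inequality, and let $t\to\infty$.

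(3) By Lemma 2.3(1),
$$(N-1)(E\hat\vartheta_N-\vartheta^*)=E(L-G)+O(1). \tag{2.12}$$
The claims about the bias and the centering follow from Lemma 2.3(3).

*Sufficiency.* Take $T=M_0/\varepsilon_N$ with $M_0\ge1$ fixed, so that (2.8) is trivial. Outside an event of probability at most $b_N^2e^{-K_Nb_N^2}$,
$$L-\tilde L=\sum_i\big((Z_i\wedge b_N\sqrt N)-T\big)_+.$$
By (T), the logarithmic moment generating function of the right side at $t\varepsilon_N$ is at most $b_N^2\sum_{j\ge1}e^{t(j+1)-K_Nj}=o(b_N^2)$. So $L-\tilde L$ is negligible. Its mean is $o(b_N\sqrt N)$ by (A2). Hence (2.10) gives (2.11).

By (2.9), $R-ER$ is negligible. Also, using Lemma 2.2,
$$0\le L-G\le(L-\tilde L)+R,\qquad ER\le E(L-G)+CN/T=(o(1)+C/M_0)b_N\sqrt N,$$
where $C$ does not depend on $M_0$. As $M_0$ is arbitrary, $L-G$ is negligible. We conclude as in (2).

*Necessity.* Relations (2.6) and (2.7) imply (2.11). Suppose (T) fails for $\Lambda_0$. Along a subsequence there are a constant $K_0>0$ and $s=s_N\in[1,b_N^2]$ with
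$$P(\varepsilon_NZ>s)\ge\pi_N:=\varepsilon_N^2e^{-K_0s}.$$
Fix $M\ge1$ and put $k=\lceil Mb_N^2/s\rceil\le2Mb_N^2/s$. The probability that at least $k$ of the $Z_i$ exceed $s/\varepsilon_N$ is at least
$$(N\pi_N/k)^k(1-\pi_N)^N\ge\exp\{-(2M(K_0+\log2M)+2)b_N^2\}.$$
By (2.2) and Chebyshev's inequality,
$$P\Big(\sum_i\big(Z_i\wedge(2\varepsilon_N)^{-1}\big)\ge N-Cb_N\sqrt N\Big)\ge\tfrac12.$$
Both events are increasing in the $Z_i$, so they are positively correlated by Harris' inequality. On their intersection, $L-N\ge(M/2-C)b_N\sqrt N$. The exponent in (2.11) is quadratic in $M$, while our lower bound has exponent $O(M\log M)$. This is a contradiction for large $M$. □

**Remark 2.1.** (1) If $\sup_{\mathcal D_1}Ee^{Z_\Lambda/(Cm)}\le2$, then (T) holds for every $b_N$. Thus Theorem 2.1 contains conclusions (2.8), (2.10) and (2.11) of [8], where $\sigma^2$ is written $\lambda_0^T\Gamma\lambda_0$. With $\Lambda_0\succcurlyeq0$, the linear term is $-\Lambda_0\bullet(S-\Sigma_0)$. The minus sign is omitted in [8].

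(2) Taking $s=b_N^2$ in (T) gives $b_N^{-2}\log(NP(Z>mb_N\sqrt N))\to-\infty$, the condition of [6, 12]. We include the intermediate levels because the law of $Y$ varies with $N$.

(3) Condition (A4) can hold with $p\gg N$. Suppose $\sum_{ij}|\Lambda_{ij}|\le\kappa\Lambda\bullet\Sigma_0$ on $\mathcal D$, and the coordinates of $Y$ are uniformly sub-Gaussian. Then a union bound over the entries gives (A4) whenever $\log p=o(N)$.

### 2.2 Cramér-type moderate deviations

Here (A2) is not assumed, so $m/\sigma$ may diverge.

**Theorem 2.2.** *Assume (A1) and (Q). Let $x_N\ge1$ satisfy*

$$\frac m\sigma x_N=o\left(\min\{N^{1/6},(N/p)^{1/4}\}\right). \tag{2.13}$$

*(1) If $EZ^5\le\kappa m^5$, then uniformly for $0\le x\le x_N$,*

$$\frac{P(\sqrt N(\hat\vartheta_N-E\hat\vartheta_N)\ge\sigma x)}{1-\Phi(x)}\to1. \tag{2.14}$$

*(2) Suppose $Ee^{|v^T(Y-EY)|/\kappa}\le2$ whenever $v^T\Sigma_0v\le1$. Then (2.14) holds, and in the same range, uniformly,*

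$$\frac{P(\sqrt N(\hat\vartheta_N-E\hat\vartheta_N)\le-\sigma x)}{\Phi(-x)}\to1. \tag{2.15}$$

*(3) If also $(m/\sigma)x_N=o(\sqrt N/p)$, then $\vartheta^*$ may replace $E\hat\vartheta_N$ in (1) and (2).*

*Proof.* Put $h=x_N/(\sigma\sqrt N)$ and $\delta=h+\sqrt{p/N}$. Since $\sigma\le C$, (2.13) gives
$$Nh^2\delta\to0,\qquad1\le x_N^2\le CNh^2=o(N^{1/3}),\qquad p=o(N).$$
We use Case I for (2.14), and Case II with $T=N^{2/3}$ for (2.15).

Under the hypothesis of (2), Minkowski's inequality gives $\||W^TX|\|_j\le Cj\|W\|$ for $j\ge2$. Hence $Ee^{\sqrt{f(Y)}/C}\le2$ and $\|f(Y)-Z\|_4\le C\|\Delta_f\|$ on $\mathcal F$. In particular $EZ^5\le C$. Since $h\tilde f\le h\sqrt T\sqrt f=o(1)\sqrt f$, each fixed moment of $\tilde f(Y)$ and of $\omega(\tilde f(Y))$ is bounded uniformly on $\mathcal F$. So Case II applies. By these tail bounds and Lemma 2.2, the quantities
$$P(G\ne\tilde G),\qquad P(L\ne\tilde L),\qquad E(G-\tilde G),\qquad E[Z^2;Z>T]$$
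are all at most $e^{-N^{1/3}/C}$.

*Step 1: the remainder.* Write $\Xi=N^{-1}\sum_i\xi_i$ with $\xi_i=(X_iX_i^T-I)W_0$. For $\|\Delta\|=1$, the variable $\xi_i\bullet\Delta$ has mean zero and bounded variance under $P$. Lemma 2.4(1) and Hölder's inequality give
$$\|E_\mu[\xi_i\mid Y_1,\dots,Y_{i-1}]\|\le Ch,\qquad E_\mu\|\xi_1\|^2\le C\nu[(1+|X_1|^2Z_1)\omega(U)]\le Cp.$$
Orthogonality of martingale differences yields $E_\mu\|\Xi\|^2\le C\delta^2$. By exchangeability, the same holds for $\Xi^{(1)}$, the version of $\Xi$ for the sample without $Y_1$.

When truncation does not change the minimum for $Y_2,\dots,Y_N$, an untruncated minimizer also minimizes the truncated sum. In that case choose $g$ to be such a minimizer. Apply (2.4) to the samples with and without $Y_1$. Outside an event of probability at most $e^{-N^{1/3}/C}$,
$$R/N+e(g)\le C(\|\Xi\|^2+\|\Xi^{(1)}\|^2).$$
By Lemma 2.4(1), the exceptional event has $\mu$-probability at most $e^{-N^{1/3}/C'}$. It contributes $O(1/N)$ to $\alpha$, because $e(g)\le1$ and $E_\mu(R/N)^2\le E_\mu\tilde Z_1^2\le C$.

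Thus $\alpha\le C\delta^2$. By (2.2) in Case I, and Hölder's inequality in Case II,
$$\beta\le C\sup E_\mu\|\Delta_g\|^2\le C\kappa\alpha\le C'\delta^2.$$
Taking $K=\delta^{-1/2}$ gives $\gamma\le C(K\delta^2+K^{-3})\le C'\delta^{3/2}$.

*Step 2: bounded $x$.* Lemma 2.4 gives $\operatorname{Var}R\le CN\delta^{3/2}=o(N\sigma^2)$. Also $\sigma^{-3}N^{-1/2}\le Nh^3\to0$. By Lyapunov's theorem and Lemma 2.3(1), $\sqrt N(\hat\vartheta_N-E\hat\vartheta_N)/\sigma$ converges to $\mathcal N(0,1)$. This settles $|x|\le1$.

*Step 3: $1\le x\le x_N$.* All estimates in this step are uniform in $x$. Take $\theta=-x/(\sigma\sqrt N)$ for (2.14), and $\theta=x/(\sigma\sqrt N)$ for (2.15). Write $Q=Q_\theta$ and
$$V=\theta(\tilde L-E\tilde L)-x^2,\qquad\zeta=-\theta(R-E_QR).$$
By Step 1 and Lemma 2.4, $\theta(E_QR-ER)=O(Nh^2\delta)=o(1)$, and
$$xE_Q\phi(\zeta)=x(E_Qe^\zeta-1)\le CxNh^2\delta^{3/2}\le C'(Nh^2\delta)^{3/2}\to0.$$
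For fixed $\eta\in(0,1/2)$, we have $1+e^z\le C_\eta\phi(z)$ when $|z|>\eta$. Therefore

$$E_Q[1+e^\zeta;|\zeta|>\eta]=o(1/x). \tag{2.16}$$

The third moment of $\tilde Z_1$ is bounded under all the allowed tilts, and $Nh^3\to0$. Taylor's formula gives
$$\log Ee^{\theta(\tilde L-E\tilde L)}=x^2/2+o(1),\qquad E_QV=o(1),\qquad\operatorname{Var}_QV=x^2+o(1).$$
The Berry–Esseen bound for $V$ under $Q$ is $CNh^3/x^3$. Hence $\sup_z|Q(V\le z)-\Phi(z/x)|=o(1/x)$.

Put $J(x)=e^{x^2/2}(1-\Phi(x))$, which is of order $1/x$. Integration by parts gives, for $|y|\le1$,

$$E_Q[e^{-V};V\ge y]=\int_y^\infty e^{-z}\,d\Phi(z/x)+o(1/x)=J(x)(1+O(|y|)+o(1)). \tag{2.17}$$

By Lemma 2.3(1) and the truncation bounds, the probability to be estimated equals, up to an additive error $e^{-N^{1/3}/C}=o(1-\Phi(x))$,
$$e^{-x^2/2+o(1)}E_Q[e^{-V};V+\zeta\ge y_N],$$
where $y_N\to0$ is deterministic.

On $\{|\zeta|\le\eta\}$, the event $\{V+\zeta\ge y_N\}$ lies between $\{V\ge2\eta\}$ and $\{V\ge-2\eta\}$. On each of these three events, $e^{-V}\le C(1+e^\zeta)$. By (2.16) and (2.17), the last expectation is therefore $J(x)(1+O(\eta)+o(1))$. Letting $\eta\downarrow0$ proves (1) and (2).

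For (3), identity (2.12) and Lemma 2.3(3) show that changing the centering shifts $x$ by $O(p/(\sigma\sqrt N))=o(1/x_N)$. This multiplies the normal tail by $1+o(1)$. Apply the result with $2x_N$ in place of $x_N$, and use Step 2 near zero. □

**Remark 2.2.** The hypothesis of (2) holds for every log-concave law. If $\sigma$ is of order $m$ and $p=O(N^{1/3})$, the range $o(N^{1/6})$ and the centering $\vartheta^*$ of [8, (1.5)] both persist. We do not extend the explicit error term stated in [8, Theorem 2.3], and we do not claim that the fifth moment in (1) is optimal.

### 2.3 Sharpness

The following examples have Gaussian data and $\sigma$ of order $m$, so all our moment and tail conditions hold. We specify each program by its dual set $\mathcal D$. The Slater condition follows from (A.1).

**Example 2.1.** Let $Y\sim\mathcal N(0,I_p)$ with $p<N$, and let $\mathcal D=\{\Lambda\succcurlyeq0:\Lambda_{11}=1\}$. Then $m=1$ and $\sigma^2=2$. A Cholesky factor shows that $d(\Lambda)^2\le\operatorname{tr}\Lambda-1$, so (Q) holds. Moreover,
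$$-(N-1)\hat\vartheta_N=(N-1)/(S^{-1})_{11}\sim\chi^2_{N-p},\qquad E\hat\vartheta_N-\vartheta^*=\frac{p-1}{N-1}.$$
This has the following consequences, for any fixed $\eta>0$.

- If $p/N\to y\in(0,1)$, the limit in (1.3) is $-x^2/(2(1-y))$. So Theorem 2.1 does not extend to proportional dimension.
- If $p\sim\eta b_N\sqrt N$, centering at $\vartheta^*$ changes the limit in (1.3).
- If $p=O(N^{1/3})$, then (2.14) fails at $x=\eta N^{1/6}$, by Cramér's expansion [14, Chapter VIII] and the nonzero skewness of $\chi^2_1$.
- If $N^{1/3}\ll p\ll\sqrt N$, then (2.14) with centering $\vartheta^*$ fails at $x=\eta\sqrt N/p$.

**Example 2.2.** Without (Q), the condition $p=O(b_N^2)$ is sharp. Let $b_N^2\ll p\ll N$, $Y\sim\mathcal N(0,I_p)$ and
$$\mathcal D=\{\operatorname{diag}(1,\Theta):\Theta\succcurlyeq0,\ \operatorname{tr}\Theta=\eta_N\},\qquad\eta_N\to0.$$
Then $d(\Lambda)^2\le4\eta_N$, so (A3) holds. Let $S'$ be $S$ without its first row and column. The bias is $\eta_NE(S_{22}-\lambda_{\min}(S'))$. The integrand is nonnegative, and the semicircle law [1] shows that the bias is at least $\eta_N\sqrt{p/N}/C$. If $\eta_N\to0$ slowly, this is much larger than $b_N/\sqrt N$.

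**Example 2.3.** The bound $(N/p)^{1/4}$ is sharp. Let $N^{1/3}\ll p\ll N$ and $k=p-5$. Let the first two coordinates of $Y$ be zero and the others independent standard normal. Let $\mathcal D$ consist of the positive semidefinite matrices
$$\operatorname{diag}\left(\begin{pmatrix}1&t\\t&\operatorname{tr}\Theta\end{pmatrix},\ 1-t,\ 2+t,\ \begin{pmatrix}1&z^T\\z&\Theta\end{pmatrix}\right),\qquad z\in\mathbb R^k.$$
Then $\Lambda\bullet\Sigma_0=4+\operatorname{tr}\Theta$, $m=4$ and $\sigma^2=12$. Since $t^2\le\operatorname{tr}\Theta$, we have $d(\Lambda)^2\le2t^2+\operatorname{tr}\Theta\le3\operatorname{tr}\Theta$. So (Q) holds.

Minimizing the contribution of the last block to $\Lambda\bullet S$ is a Gaussian least-squares problem. Its value $F$ has $(N-1)F\sim\chi^2_{N-1-k}$. Its minimizer is $(\hat z,\hat z\hat z^T)$, and $N|\hat z|^2/p\to1$ in probability. The variables $F,\hat z,S_{33},S_{44}$ are independent. Put
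$$F_t=(1-t)S_{33}+(2+t)S_{44}+F,\qquad t_0=\tfrac12\sqrt{p/N}.$$
On $\{|\hat z|\ge t_0\}$ we have $-\hat\vartheta_N\le F_{t_0}$.

If $\hat t$ is the value of $t$ at the sample optimum, then $-\hat\vartheta_N\ge F_0-|\hat t||S_{33}-S_{44}|$. Inequality (2.4) and $|\hat t|\le2$ give $E\hat t^2\le Cp/N$. As $EF_t$ does not depend on $t$, we obtain $-E\hat\vartheta_N\ge EF_{t_0}-Ct_0/\sqrt N$. By independence,
$$P(\sqrt N(\hat\vartheta_N-E\hat\vartheta_N)\ge\sigma x)\ge(1-o(1))P(\sqrt N(F_{t_0}-EF_{t_0})\le-\sigma x-Ct_0).$$
Now $N\operatorname{Var}F_{t_0}=12+4t_0+O(t_0^2)$. Take $x=\eta(N/p)^{1/4}=o(N^{1/6})$. Cramér's theorem for independent summands [14, Chapter VIII] shows that the right side is $(e^{\eta^2/12}+o(1))(1-\Phi(x))$. Thus (2.14) fails for every $\eta>0$.

## 3 Factor analysis

Minimum trace factor analysis [16, 17] is the program

$$\min_{x\in\mathbb R^p}\mathbf 1^Tx\quad\text{subject to }\Sigma_0+\operatorname{diag}(x)\succcurlyeq0. \tag{3.1}$$

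Here $\mathcal D$ is the set of correlation matrices. We use uniform versions of strict complementarity and nondegeneracy.

**Theorem 3.1.** *Let $\Sigma_0=\Upsilon+\Psi$, where $0\ne\Upsilon\succcurlyeq0$ and $\Psi$ is diagonal with positive trace. Suppose the columns of $V\in\mathbb R^{p\times k}$ form a basis of $\ker\Upsilon$, and the rows $v_i^T$ of $V$ are unit vectors. Let $\lambda_+$ be the least positive eigenvalue of $\Upsilon$. Assume*

$$\Psi\preccurlyeq\kappa\lambda_+I,\qquad\|\Theta\|\le\frac\kappa p\sum_{i=1}^p|v_i^T\Theta v_i|\quad\text{for all symmetric }\Theta\in\mathbb R^{k\times k}. \tag{3.2}$$

*Then (Q) holds with $\Lambda_0=VV^T$ and a constant depending only on $\kappa$. If $Y$ is Gaussian and $p=o(N)$, then $\sigma^2=2\|V^T\Psi V\|^2$, and:*

*(1) (1.3), (2.6) and (2.7) hold whenever $b_N\to\infty$ and $b_N^2/N\to0$;*

*(2) (2.14) and (2.15) hold uniformly for $0\le x=o(\min\{N^{1/6},(N/p)^{1/4}\})$.*

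*Proof.* On $\mathcal D$ we have $\Lambda\bullet\Sigma_0=\operatorname{tr}\Psi+\Lambda\bullet\Upsilon$. So $VV^T$ is optimal and $m=\operatorname{tr}\Psi$.

Write $\Lambda=BB^T$ and $B=V\Gamma+B'$ with $V^TB'=0$. Then $\Lambda\bullet\Upsilon\ge\lambda_+\|B'\|^2$ and $\|B'\|^2\le p$. The rows of $B$ are unit vectors, so
$$|v_i^T(\Gamma\Gamma^T-I)v_i|\le2|B_i'|+|B_i'|^2,$$
where $B'_i$ is the $i$th row of $B'$. By (3.2), $\|\Gamma\Gamma^T-I\|\le3\kappa\|B'\|/\sqrt p$.

We have $\Lambda_0^{1/2}=VO$, where $O=(V^TV)^{-1/2}V^T$ has orthonormal rows. Rotate $B$ so that $\Gamma=(\Gamma\Gamma^T)^{1/2}O$. Then $\|B-\Lambda_0^{1/2}\|\le(3\kappa+1)\|B'\|$, and hence
$$d(\Lambda)^2\le\big(1+\kappa(3\kappa+1)^2\big)\Lambda\bullet\Upsilon.$$
This is (Q). Taking $\Theta=I$ in (3.2) gives $k\le\kappa^2$. For Gaussian data, $\sigma^2=2\|V^T\Sigma_0V\|^2\ge2m^2/k$, so Theorems 2.1 and 2.2 apply. □

Since (3.2) bounds the corank of $\Upsilon$, Theorem 3.1 does not cover models with few factors and many variables.

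## A Duality and growth of the dual objective

By separation, the Slater condition for $\Sigma+\mathcal A(x)\succcurlyeq0$ is equivalent to

$$\Lambda'\bullet\Sigma>0\quad\text{whenever }0\ne\Lambda'\succcurlyeq0\text{ and }\Lambda'\bullet A_i=0\text{ for all }i. \tag{A.1}$$

If it holds and the value is finite, then the value equals $-\min_{\mathcal D}\Lambda\bullet\Sigma$, and the sublevel sets of this minimization are compact [2].

**Proposition A.1.** *Suppose the problem does not depend on $N$, $E|Y|^4<\infty$, and the dual solution is unique. Then (A1)–(A4) hold. Suppose also that some optimal $x^*$ is strictly complementary, that is, $\operatorname{rank}\Lambda_0+\operatorname{rank}\Upsilon=p$ for $\Upsilon=\Sigma_0+\mathcal A(x^*)$. Then (Q) holds.*

*Proof.* Condition (A1) follows by whitening, (A2) is immediate, and Lemma 2.3 gives (A4). The compact sets $\mathcal D_\eta$ decrease to $\{\Lambda_0\}$, so continuity of the square root gives (A3).

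For (Q), put $s=\Lambda\bullet\Sigma_0-m=\Lambda\bullet\Upsilon$. Since $d(\Lambda)^2\le2s+4m$, it suffices to treat small $s$. Decompose $\Lambda$ into blocks along the ranges of $\Lambda_0$ and $\Upsilon$. Then $\operatorname{tr}\Lambda_{22}\le Cs$ and $\|\Lambda_{12}\|\le C\sqrt s$.

The map $\Theta\mapsto(\operatorname{diag}(\Theta,0)\bullet A_i)_i$ is injective on symmetric matrices. Otherwise a small perturbation of $\Lambda_0$ within the first block would be another dual solution. Hence $\|\Lambda_{11}-(\Lambda_0)_{11}\|\le C\sqrt s$. Since $(\Lambda_0)_{11}$ is positive definite, the matrix
$$B=\begin{pmatrix}\Lambda_{11}^{1/2}&0\\\Lambda_{21}\Lambda_{11}^{-1/2}&(\Lambda_{22}-\Lambda_{21}\Lambda_{11}^{-1}\Lambda_{12})^{1/2}\end{pmatrix}$$
satisfies $BB^T=\Lambda$ and
$$\|B-\Lambda_0^{1/2}\|^2=\|\Lambda_{11}^{1/2}-(\Lambda_0)_{11}^{1/2}\|^2+\operatorname{tr}\Lambda_{22}\le Cs.\qquad\square$$
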